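# A short proof of the consistency of density and mode estimates for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel estimate of the density of a stationary random field, and the mode estimate obtained by maximizing it over the observations. Younso (2023) gave an almost sure rate for the first, uniform on $\mathbb R^d$, and deduced strong consistency and a rate for the second. We give a short, self-contained proof of these results under his polynomial mixing, regularity and bandwidth conditions. One stopping argument controls the density estimate on an infinite grid. No coupling with independent variables and no separate study of the tails are needed, and the moment and decay assumptions on the density can be dropped.

## 1. Introduction

Modes serve as typical values of a distribution and as centers of clusters. Since Parzen (1962), the mode has usually been estimated by maximizing a kernel density estimate over $\mathbb R^d$. Maximizing over the observations alone is cheaper. For independent data, this *simple* estimate was studied by Devroye (1979) and Abraham et al. (2003, 2004). For random fields, kernel density estimation was developed by Tran (1990) and Carbon et al. (1997). Younso (2023) extended the uniform rate of the latter paper from compact sets to $\mathbb R^d$ and applied it to the simple estimate.

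Younso's proof has three parts. On a large ball, it takes a finite net and imports the deviation bound of Carbon et al. (1997). Outside the ball, it combines tail assumptions, blocks, a coupling lemma and Bernstein's inequality. To find an observation near the mode, it compares the sample with an independent one, using Bradley (1983).

The usual approach for time series is similar, see Hansen (2008). It rests on exponential inequalities proved by coupling (Rio 2017, Chapter 6). Dedecker and Merlevède (2016) replace coupling by a martingale approximation and a Rosenthal inequality. The lattice inequality of Valenzuela-Domínguez et al. (2017) also avoids coupling, but it raises the mixing coefficient to a very small power, which does not suit polynomial mixing. All these inequalities concern one real sum, so a union bound pays their error once for each point of the net.

Our aim is to prove Younso's theorems, in his setting and under his bandwidth conditions, by treating all the points together. In Proposition 2.1 below, the number of points is replaced by the $\ell^1$ norm of a summand. A translate of the kernel is summable over a grid, uniformly in the translation, so the grid may cover all of $\mathbb R^d$. The results on the mode then follow deterministically: the density estimate is positive at the mode, hence some observation lies near it. The only probabilistic results we quote are the Jensen and Markov inequalities and the Borel–Cantelli lemma.

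The ingredients have well-known antecedents. The blocks and the variance bound follow Tran (1990) and Carbon et al. (1997). Stopping an exponential martingale goes back to Ville (1939), see also Freedman (1975). Subtracting the leading terms of the exponential to remove a dimension factor is a device from matrix concentration (Hsu et al. 2012). For independent data, Dasgupta and Kpotufe (2014) also obtain a rate for a mode estimate from uniform density bounds and a nearby observation.

## 2. Mode estimation for a spatial process

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathbb R^d$ and bounded marginal density $f$. It is observed on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat n=n_1\cdots n_N$ sites. As usual, $\mathbf n\to\infty$ means that $\min_k n_k\to\infty$ while the ratios $n_j/n_k$ stay below a fixed constant. The letter $C$ denotes constants that do not depend on $\mathbf n$ and may change from line to line.

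Let $K$ be a bounded symmetric kernel with $\int K=1$, and let $b_{\mathbf n}\to0$ be positive bandwidths. The two estimates are
$$
f_{\mathbf n}(x)=\frac1{\hat n b_{\mathbf n}^d}\sum_{\mathbf i\in I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}{b_{\mathbf n}}\Big),
\qquad
\theta_{\mathbf n}\in\operatorname*{arg\,max}_{\{X_{\mathbf i}:\ \mathbf i\in I_{\mathbf n}\}}f_{\mathbf n}.
$$
In the results on the mode, $f$ attains its maximum at $\theta$, and the level sets $A(\epsilon)=\{x:f(x)>f(\theta)-\epsilon\}$ satisfy
$$
\operatorname{diam}A(\epsilon)\to0\quad\text{as }\epsilon\to0. \tag{2.1}
$$

For two $\sigma$-fields, put
$$
\alpha(\mathcal F,\mathcal F')=\sup\{|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|:\ F\in\mathcal F,\ F'\in\mathcal F'\}.
$$
Let $\mathcal B(E)=\sigma(X_{\mathbf i}:\mathbf i\in E)$. We assume that for some $\xi\ge0$ and $\zeta>0$, and all disjoint nonempty finite sets of sites $E,E'$,
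$$
\alpha(\mathcal B(E),\mathcal B(E'))\le C\,(\operatorname{Card}E+\operatorname{Card}E')^{\xi}\operatorname{dist}(E,E')^{-\zeta}. \tag{2.2}
$$
This combines conditions (2.2)–(2.4) of Younso (2023).

We now state the two tools, which are proved in Section 4. Let $G$ be a countable set. For $z\in\ell^1(G)$, write $|z|_1=\sum_x|z(x)|$ and $|z|_\infty=\sup_x|z(x)|$.

**Lemma 2.1.** *Let $U$ and $V$ be random elements of $\ell^1(G)$, measurable with respect to $\mathcal F$ and $\mathcal F'$ respectively. If $|U|_1\le u$ and $|V|_1\le v$ for constants $u,v$, then*
$$
\Big|\sum_{x\in G}\operatorname{Cov}(U(x),V(x))\Big|\le4uv\,\alpha(\mathcal F,\mathcal F').
$$

For real variables this is the inequality of Ibragimov (1962). Dehling and Philipp (1982) have a version for Hilbert spaces.

**Proposition 2.1.** *Let $Z_1,\dots,Z_r$ be centered random elements of $\ell^1(G)$. Suppose there are constants $D,w,\alpha_0$ such that, for all $k\le r$ and $x\in G$,*
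$$
|Z_k|_\infty\le1,\qquad |Z_k|_1\le D,\qquad \sum_{j=1}^r\mathbb EZ_j(x)^2\le w,\qquad
\alpha\big(\sigma(Z_1,\dots,Z_{k-1}),\sigma(Z_k)\big)\le\alpha_0 .
$$
*Then, for every $t\ge1$,*
$$
\mathbb P\big(|Z_1+\dots+Z_r|_\infty>w+t\big)\le64\,rD\,(\alpha_0+e^{-t}).
$$

We use the following regularity assumptions, which keep their labels from Younso (2023).

**H2.** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density $f_{\mathbf i,\mathbf j}$, and $|f_{\mathbf i,\mathbf j}(u,v)-f(u)f(v)|\le C$ uniformly in $\mathbf i,\mathbf j,u,v$.

**H4.** $K$ is Lipschitz.

**H5.** $\sup_u\|u\|^{d+1}|K(u)|<\infty$ and $\int\|u\|^2|K(u)|\,du<\infty$.

**H6.** $K(u)=0$ for $\|u\|>a$, for some $a>0$.

**Remark 2.1.** Younso also assumes that $f$ vanishes at infinity (H1), that $\|x\|^2f(x)$ is bounded (H3), and that $\mathbb E\|X_{\mathbf i}\|^2<\infty$. None of these is needed here.

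## 3. Main results

Fix $\eta>0$ and put
$$
\psi_{\mathbf n}=\Big(\frac{\log\hat n}{\hat n b_{\mathbf n}^d}\Big)^{1/2},\qquad
g(\mathbf n)=\prod_{k=1}^N(\log n_k)(\log\log n_k)^{1+\eta}.
$$
The series $\sum 1/(\hat n g(\mathbf n))$, taken over $n_1,\dots,n_N\ge3$, converges. Suppose that
$$
\kappa:=\zeta-N(2\xi+3)>0, \tag{3.1}
$$
and define $\zeta_1^*=d(\zeta+4N(d+1))/\kappa$ and $\zeta_2^*=-\zeta/\kappa$.

**Theorem 3.1.** *Assume (2.2), (3.1), H2, H4 and H5. If, as $\mathbf n\to\infty$,*
$$
b_{\mathbf n}^2=O(\psi_{\mathbf n}) \tag{3.2}
$$
*and*
$$
\hat n\,b_{\mathbf n}^{\zeta_1^*}(\log\hat n)^{\zeta_2^*}g(\mathbf n)^{-2N/\kappa}\to\infty, \tag{3.3}
$$
*then $\psi_{\mathbf n}\to0$ and*
$$
\sup_{x\in\mathbb R^d}|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|=O(\psi_{\mathbf n})\quad\text{a.s.}
$$

Condition (3.3) is exactly Younso's. The opening of his Theorem 3.1, including his display (3.2), was missing from the copy available to us. His proof records that this display implies $b_{\mathbf n}^2=o(\psi_{\mathbf n})$, and hence our (3.2).

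Condition (3.1) is implicit in his exponents. If $\kappa$ were negative, (3.3) would hold for every bandwidth. The conclusion would then fail for $K\ge0$ and $\hat nb_{\mathbf n}^d\log\hat n\to0$, because $\|f_{\mathbf n}\|_\infty\ge\|K\|_\infty/(\hat nb_{\mathbf n}^d)$.

**Corollary 3.1.** *If, in addition to the assumptions of Theorem 3.1, $f$ is twice differentiable and its second partial derivatives are bounded, then $\|f_{\mathbf n}-f\|_\infty=O(\psi_{\mathbf n})$ a.s.*

We turn to the simple estimate of the mode.

**Theorem 3.2.** *Under the assumptions of Corollary 3.1, together with (2.1) and H6, we have $\theta_{\mathbf n}\to\theta$ a.s.*

The rate depends on the peak index $\beta$ of Abraham et al. (2003). Suppose that for some $L,\beta,\epsilon_0>0$,
$$
\operatorname{diam}A(\epsilon)\le L\epsilon^\beta\qquad(0<\epsilon\le\epsilon_0). \tag{3.4}
$$

**Theorem 3.3.** *Under the assumptions of Theorem 3.2 and (3.4), we have $\|\theta_{\mathbf n}-\theta\|=O(\psi_{\mathbf n}^\beta)$ a.s.*

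In particular, $\|\theta_{\mathbf n}-\theta\|=O(b_{\mathbf n}+\psi_{\mathbf n}^\beta)$ a.s., which is the rate stated by Younso.

## 4. Proofs

**Proof of Lemma 2.1.** Suppose first that $U$ and $V$ are real. Let $s\in\{-1,1\}$ be the sign of $\mathbb E(V\mid\mathcal F)-\mathbb EV$. Then
$$
|\operatorname{Cov}(U,V)|\le u\,\mathbb E\big|\mathbb E(V\mid\mathcal F)-\mathbb EV\big|=u\operatorname{Cov}(s,V).
$$
In the same way, $\operatorname{Cov}(s,V)\le v\operatorname{Cov}(s,s')$ for an $\mathcal F'$-measurable sign $s'$. Finally, $\operatorname{Cov}(s,s')=4\operatorname{Cov}(\mathbf 1_{\{s=1\}},\mathbf 1_{\{s'=1\}})\le4\alpha(\mathcal F,\mathcal F')$.

In general, fix signs $(\varepsilon_x)_{x\in G}$ and apply the real case to $\sum_x\varepsilon_xU(x)$ and $\sum_y\varepsilon_yV(y)$. This gives
$$
\Big|\sum_{x,y}\varepsilon_x\varepsilon_y\operatorname{Cov}(U(x),V(y))\Big|\le4uv\,\alpha(\mathcal F,\mathcal F'),
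$$
where the series converges absolutely. Averaging over independent uniform signs leaves only the terms with $x=y$. ∎

**Proof of Proposition 2.1.** Operations on functions of $x\in G$ are understood pointwise. Let $c_k=\log\mathbb Ee^{Z_k}$. Jensen's inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give
$$
0\le c_k\le\mathbb EZ_k^2\le\mathbb E|Z_k|.
$$
Hence $\sum_kc_k\le w$ and $|Z_k-c_k|_1\le2D$. Define
$$
M_k=\sum_{j\le k}(Z_j-c_j),\qquad U_k=e^{M_k}-1,\qquad V_k=e^{Z_k-c_k}-1 .
$$
Then $\mathbb EV_k=0$, and $|V_k|_1\le4D$ because $|e^s-1|\le2|s|$ for $s\le1$. Moreover,
$$
U_0=0,\qquad U_k-U_{k-1}=U_{k-1}V_k+V_k. \tag{4.1}
$$
In particular, each $U_k$ is a bounded random element of $\ell^1(G)$.

Put $T=e^t-1$. Let $\tau$ be the first $k\le r$ with $|U_k|_1>T$, and let $\tau=r$ if there is none. The indicator $J_k=\mathbf 1_{\{\tau\ge k\}}$ depends only on $Z_1,\dots,Z_{k-1}$, and $|J_kU_{k-1}|_1\le T$. Summing (4.1) up to $\tau$ and applying Lemma 2.1 to both terms, we get
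$$
\begin{aligned}
\mathbb E\sum_xU_\tau(x)
&=\sum_{k=1}^r\Big[\sum_x\operatorname{Cov}\big(J_kU_{k-1}(x),V_k(x)\big)+\operatorname{Cov}\Big(J_k,\sum_xV_k(x)\Big)\Big]\\
&\le16\,rD\,\alpha_0\,(T+1).
\end{aligned}
$$
Since $|e^s-1|\le e^s-1+2|s|$ for all real $s$, and $|M_\tau|_1\le2rD$, it follows that
$$
\mathbb E|U_\tau|_1\le16\,rD\,\alpha_0\,e^t+4rD.
$$

If $\sum_kZ_k(x)>w+t$ for some $x$, then $U_r(x)>T$, and therefore $|U_\tau|_1>T\ge e^t/2$. By Markov's inequality, this event has probability at most $32\,rD(\alpha_0+e^{-t})$. The same bound holds for $-Z_1,\dots,-Z_r$. ∎

**Proof of Theorem 3.1.** Write $b=b_{\mathbf n}$ and $\psi=\psi_{\mathbf n}$, and take $\mathbf n$ large. Raising (3.3) to the power $-\kappa/(2N)$ gives
$$
\hat n^{\xi+1/2}\,b^{-2d(d+1)}\,\psi^{\zeta/N}=o\Big(\frac1{\hat n\,g(\mathbf n)}\Big). \tag{4.2}
$$
In particular $\psi\to0$. Also $\psi\ge\hat n^{-1/2}$, since $b\le1$.

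*The grid.* Put $\delta=b^d\psi$ and $G=b\delta\,\mathbb Z^d$. By H4, the function $f_{\mathbf n}-\mathbb Ef_{\mathbf n}$ is Lipschitz with constant $Cb^{-d-1}$. The suprema of its absolute value over $\mathbb R^d$ and over $G$ thus differ by at most $C\psi$, so it suffices to work on $G$.

Let $K_{\mathbf i}(x)=K((x-X_{\mathbf i})/b)$. By H5 and the boundedness of $K$, we have $|K(u)|\le C(1+\|u\|)^{-d-1}$. This majorant is integrable, and it varies by a bounded factor on any cube of side $\delta\le1$. Comparing the sum with an integral gives, for every value of $X_{\mathbf i}$,
$$
\sum_{x\in G}|K_{\mathbf i}(x)|\le C\delta^{-d}. \tag{4.3}
$$

*The variance.* Since $f$ is bounded, $\operatorname{Var}K_{\mathbf i}(x)\le Cb^d$. For $\mathbf i\ne\mathbf j$, we bound the covariance once by H2 and once by Lemma 2.1 and (2.2):
$$
|\operatorname{Cov}(K_{\mathbf i}(x),K_{\mathbf j}(x))|\le C\min\big(b^{2d},\|\mathbf i-\mathbf j\|^{-\zeta}\big)\le Cb^d\|\mathbf i-\mathbf j\|^{-\zeta/2}.
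$$
The last bound is summable in $\mathbf j$, as $\zeta/2>N$. Hence, for every $x$ and every finite set of sites $B$,
$$
\operatorname{Var}\sum_{\mathbf i\in B}K_{\mathbf i}(x)\le Cb^d\operatorname{Card}B. \tag{4.4}
$$

*The blocks.* Let $p=\lfloor\psi^{-1/N}\rfloor$, so that $1\le p\le\hat n^{1/(2N)}\le\min_kn_k$. Partition $I_{\mathbf n}$ into its nonempty intersections with the cubes $p\mathbf j+\{1,\dots,p\}^N$, $\mathbf j\in\mathbb Z^N$. There are $\prod_k\lceil n_k/p\rceil\le C\hat n\psi$ such blocks. Sort them into $2^N$ classes according to $\mathbf j$ modulo 2. Distinct blocks of one class are at distance at least $p$.

Let $B_1,\dots,B_r$ be the blocks of one class, and set
$$
Z_k(x)=\frac{\psi}{2\|K\|_\infty}\sum_{\mathbf i\in B_k}\big(K_{\mathbf i}(x)-\mathbb EK_{\mathbf i}(x)\big),\qquad x\in G.
$$
Since $\psi p^N\le1$, we have $|Z_k|_\infty\le1$. By (4.3), (4.4) and (2.2), Proposition 2.1 applies with
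$$
D=C\delta^{-d},\qquad w=C\psi^2b^d\hat n=C\log\hat n,\qquad\alpha_0=C\hat n^\xi\psi^{\zeta/N}.
$$
Condition (3.2) gives $\delta^{-1}\le Cb^{-d-2}$. It also gives $b^{d+4}\le C\log\hat n/\hat n$, so that $b\log\hat n\to0$. Therefore
$$
rD\le C\hat n\psi\,b^{-d(d+2)}
=C\hat n^{1/2}b^{-2d(d+1)}\big(b^{d(2d-1)}\log\hat n\big)^{1/2}
\le C\hat n^{1/2}b^{-2d(d+1)}.
$$
Take $t=\zeta\log\hat n$, for which $e^{-t}\le\psi^{\zeta/N}$. Proposition 2.1 yields a constant $C_1$ such that
$$
\mathbb P\big(|Z_1+\dots+Z_r|_\infty>C_1\log\hat n\big)\le C\hat n^{\xi+1/2}b^{-2d(d+1)}\psi^{\zeta/N}.
$$
By (4.2), these probabilities are summable in $\mathbf n$.

The sum of the $Z_k$ over all $2^N$ classes equals
$$
\frac{\log\hat n}{2\|K\|_\infty\,\psi}\,(f_{\mathbf n}-\mathbb Ef_{\mathbf n}).
$$
The Borel–Cantelli lemma now gives $\sup_G|f_{\mathbf n}-\mathbb Ef_{\mathbf n}|=O(\psi)$ a.s. ∎

**Proof of Corollary 3.1.** Taylor's formula gives
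$$
|f(x+y)-f(x)-\nabla f(x)\cdot y|\le C\|y\|^2\qquad(x,y\in\mathbb R^d). \tag{4.5}
$$
In $\mathbb Ef_{\mathbf n}(x)-f(x)=\int K(u)\big(f(x-b_{\mathbf n}u)-f(x)\big)\,du$, the linear term vanishes because $K$ is symmetric. By H5 and (3.2), $\|\mathbb Ef_{\mathbf n}-f\|_\infty\le Cb_{\mathbf n}^2=O(\psi_{\mathbf n})$. The result follows from Theorem 3.1. ∎

**Proof of Theorems 3.2 and 3.3.** Let $e_{\mathbf n}=\|f_{\mathbf n}-f\|_\infty$, and fix an outcome for which $e_{\mathbf n}=O(\psi_{\mathbf n})$. For large $\mathbf n$ we have $f_{\mathbf n}(\theta)\ge f(\theta)-e_{\mathbf n}>0$. By H6, some observation $X_{\mathbf i}$ then satisfies $\|X_{\mathbf i}-\theta\|\le ab_{\mathbf n}$. The definition of $\theta_{\mathbf n}$, and (4.5) with $\nabla f(\theta)=0$, give
$$
f(\theta_{\mathbf n})\ge f_{\mathbf n}(\theta_{\mathbf n})-e_{\mathbf n}\ge f_{\mathbf n}(X_{\mathbf i})-e_{\mathbf n}\ge f(X_{\mathbf i})-2e_{\mathbf n}\ge f(\theta)-Cb_{\mathbf n}^2-2e_{\mathbf n}.
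$$
By (3.2), there is a constant $C_2$ such that both $\theta_{\mathbf n}$ and $\theta$ lie in $A(C_2\psi_{\mathbf n})$ for large $\mathbf n$. Thus
$$
\|\theta_{\mathbf n}-\theta\|\le\operatorname{diam}A(C_2\psi_{\mathbf n}).
$$
The right-hand side tends to zero under (2.1), and is $O(\psi_{\mathbf n}^\beta)$ under (3.4). ∎

**Remark 4.1.** By (4.5), the set $A(\epsilon)$ contains a ball of radius of order $\epsilon^{1/2}$, so $\beta\le1/2$ in Theorem 3.3. Younso also discusses $\beta=1$. To cover that case, assume that $f$ is Lipschitz instead of twice differentiable. The last two proofs then hold with the errors $Cb_{\mathbf n}^2$ replaced by $Cb_{\mathbf n}$, and they give $\|\theta_{\mathbf n}-\theta\|=O\big((b_{\mathbf n}+\psi_{\mathbf n})^\beta\big)$ a.s.
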